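\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{{\bm x}}
\newcommand{\one}{{\bm 1}}
\newcommand{\sB}{\mathsf B}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\Art}{A^{\rm root}}

\begin{document}

\title{Limits of semidefinite programming bounds for binary codes from split Terwilliger algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Tseng, Lai, and Yu added matrix inequalities from a split Terwilliger algebra to Schrijver's semidefinite program for $A(n,d)$. We show that these inequalities never change the optimum. We solve their complete program exactly for $(n,d)=(18,4)$ and $(19,4)$. With the classical bounds for shorter codes as input, its values are $6552$ and $13104$, rather than the reported $6551.93$ and $13087.5$. We then study the stronger block-diagonal hierarchy, in which the coordinates are split according to $k-2$ words prescribed to lie inside or outside the code. For every fixed $k\ge3$ and all sufficiently large $n$, we prove that its value for $d=4$ is exactly the Best--Brouwer bound $2^{n-1}/(4\lceil n/4\rceil)$.
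\end{abstract}

\section{Introduction}

Many of the best upper bounds on $A(n,d)$, the largest size of a binary code of length $n$ and minimum distance at least $d$, come from convex relaxations. Delsarte's linear program \cite{Del73} uses pairs of codewords. From this program and one extra inequality, Best and Brouwer \cite{BB77} obtained
\begin{equation}\label{eq:BB}
A(n,4)\le \frac{2^{n-1}}{4\lceil n/4\rceil}.
\end{equation}
Schrijver's semidefinite program (SDP) \cite{Sch05} uses triples of codewords, and the SDP of Gijswijt, Mittelmann, and Schrijver \cite{GMS12} uses quadruples. Both improved many bounds with $d\ge6$. For $d=4$ and $17\le n\le21$, however, the numerical values in \cite{GMS12} agree with \eqref{eq:BB}.

Tseng, Lai, and Yu \cite{TLY23} partitioned the coordinates into $m$ subsets and derived matrix inequalities in the resulting $m$-split Terwilliger algebra. They combined these with linear constraints from \cite{Bes80,MEL02,Sch05,KT13}. They reported the value $6551.93$ for $(18,4)$, and the bound $6551$ entered Brouwer's table \cite{Bro}. They also reported an uncertified value $13087.5$ for $(19,4)$. Integrality arguments have since given $A(18,4)\le6543$ \cite{CZL26,TY26} and $A(19,4)\le13081$ \cite{TY26}. These later bounds do not use the split SDP and are not affected by our results.

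We ask how much split Terwilliger algebras can prove. First, for any $n$, $d$, and partition, the split SDP has the same value as Schrijver's SDP (Theorem~\ref{thm:collapse}). This is an application of the standard averaging argument \cite{BGSV12}. A gain could still come from the linear constraints, so we solve the complete program of \cite{TLY23} for $(18,4)$ and $(19,4)$. It returns exactly the bound $A(n,4)\le2A(n-1,4)$ applied to its input (Theorem~\ref{thm:exact}). Hence it does not prove $A(18,4)\le6551$ from $A(17,4)\le3276$.

A partition can carry new information when it is determined by words that are prescribed to lie inside or outside the code. With $k-2$ prescribed words, this gives the block-diagonal hierarchy of Gvozdenovi\'c, Laurent, and Vallentin \cite{GLV09}, which extends Laurent's bound \cite{Lau07} and refines the Lov\'asz--Schrijver hierarchy \cite{LS91}. Our main result is that, for $d=4$, every fixed $k\ge3$, and \emph{all} sufficiently large $n$, its value is the right side of \eqref{eq:BB} (Theorem~\ref{thm:main}). We know of no earlier published determination of these levels for all large lengths.

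The proof constructs numbers that imitate the $k$-word statistics of a perfect code of length $n-1$, assuming only that $n$ is large and $4\mid n$. Such a code exists only if $n$ is a power of two. Grigoriev \cite{Gri01} showed in another setting that SDPs of bounded degree can miss divisibility obstructions. For three words, Krotov \cite{Kro14} showed that the statistics of a perfect code are forced by a recursion, and our first step extends that recursion. For four or more words choices have to be made. The formula for Hamming codes cannot simply be reused, because its four-word version requires $8\mid n$. We instead build a solution for nearby words and extend it to all words by interpolation in a ring of Laurent polynomials.

Section~\ref{sec:split} compares the split SDP with Schrijver's. Section~\ref{sec:sdp} treats lengths $18$ and $19$. The main theorem is proved in Section~\ref{sec:gen}, and Section~\ref{sec:conc} lists what remains open.

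\section{Split Terwilliger algebra and Schrijver's SDP}\label{sec:split}

We identify a word $x\in\F^n$ with its support. We write $|x|$ for its weight, $\one$ for the all-one vector, and $\chi_u(x)=(-1)^{u\cdot x}$. The bracket $[\,\cdot\,]$ is $1$ or $0$ according as the enclosed statement is true or false.

We use the programs before block diagonalization. The unknown is a real function $\xi(x,y)$ on pairs of words, and $\xi(x)$ stands for $\xi(x,0)$. One maximizes $\sum_x\xi(x)$ subject to
\begin{gather}
\begin{gathered}
\xi(0)=1,\qquad 0\le\xi(x,y)\le\xi(x),\qquad \xi(x)+\xi(y)\le1+\xi(x,y),\\
\xi(x,y)=\xi(y,x)=\xi(x,x+y),\qquad \xi(x,y)=0\ \text{ if }0<|x|<d,
\end{gathered}\label{eq:S1}\\
R=\big(\xi(x,y)\big)_{x,y}\succeq0,\qquad R'=\big(\xi(x+y)-\xi(x,y)\big)_{x,y}\succeq0.\label{eq:S2}
\end{gather}
In Schrijver's SDP, $\xi$ is invariant under the group $S_n$ of coordinate permutations. His variable $x_{i,j}^t$ is $\xi(x,y)$ for $|x|=i$, $|y|=j$, and $|x\cap y|=t$.

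Given a partition of the coordinates into subsets of sizes $n_1,\dots,n_m$, the $m$-split Terwilliger algebra consists of the matrices invariant under $S_{n_1}\times\dots\times S_{n_m}$. The $m$-split SDP of \cite{TLY23} requires $\xi$ to be invariant under this subgroup only. Its matrices $R_s$ and $R_s'$ are those in \eqref{eq:S2}, up to a positive factor. The unsplit variables are the values of the $S_n$-average $\bar\xi$ of $\xi$ \cite[(10)]{TLY23}.

\begin{theorem}\label{thm:collapse}
For every $n$, $d$, and partition, the split SDP and Schrijver's SDP have the same value. This remains true if the same further constraints on $\bar\xi$ are added to both programs.
\end{theorem}

\begin{proof}
The constraints \eqref{eq:S1} and \eqref{eq:S2} define a convex $S_n$-invariant set. So if $\xi$ is feasible for the split SDP, then $\bar\xi$ is feasible for Schrijver's SDP, with the same objective value. Conversely, a feasible point of Schrijver's SDP is invariant under every subgroup of $S_n$ and equals its own average.
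\end{proof}

\begin{remark}
It is asked in \cite{TLY23} whether the quadruple SDP implies $R_s'\succeq0$. It does. In the notation of Section~\ref{sub:root}, a feasible point of that SDP is a functional $\cL$ that is nonnegative on squares of quadratic polynomials. For affine $h$ we have $(1-f_z)h^2=((1-f_z)h)^2$. Thus the matrices $(\cL((1-f_z)f_xf_y))_{x,y}$ are positive semidefinite, and $R_s'$ is a nonnegative combination of permuted copies of them.
\end{remark}

\section{Semidefinite program for lengths 18 and 19}\label{sec:sdp}

\subsection{Linear constraints}

Let $d=4$, let $\xi$ be $S_n$-invariant, and put $A_i=\sum_{|x|=i}\xi(x)$. Let $M_l$ be the sum of $\xi(x)$ over the words supported on $l$ given coordinates. Then $\binom nlM_l=\sum_i\binom{n-i}{n-l}A_i$, and $M_n$ is the objective value. Put $P=A(n-1,4,3)$ and $Q=A(n-2,4,3)$. The linear constraints (18)--(23) of \cite{TLY23} read
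\begin{align}
&M_l\le A(l,4)\qquad(l<n),\label{eq:L1}\\
&A_{n-2}+\lfloor n/2\rfloor(A_{n-1}+A_n)\le\lfloor n/2\rfloor,\label{eq:L2}\\
&4A_{n-4}+2(P-Q)A_{n-2}+\big(nP-4A(n,4,4)\big)A_n\le nP,\label{eq:L3}\\
&A_{n-3}+\big(A(n,4,3)-P\big)A_{n-1}+A(n,4,3)A_n\le A(n,4,3),\label{eq:L4}\\
&A_i\le A(n,4,i),\label{eq:L5}\\
&\tbinom it\tbinom{n-i}{j-t}\,x_{i,j}^t\le T(t,i,j-t,n-i,4)\,x_{i,0}^0.\label{eq:L6}
\end{align}
Here $A(n,4,i)$ and $T$ are the largest sizes of constant-weight and doubly constant-weight codes. The constants in \eqref{eq:L3} and \eqref{eq:L4} are known for our lengths. In \eqref{eq:L1}, \eqref{eq:L5}, and \eqref{eq:L6} we allow any valid upper bounds, including the true values. We call the split SDP with these constraints on $\bar\xi$ the \emph{complete program}.

\subsection{An exact feasible point}

Call a word of length $20$ \emph{balanced} if it has weight $10$. Choose $(u,v)$ uniformly among the pairs for which $u$, $v$, and $u+v$ are balanced. Put $\eta(x)=19\,\Ex\chi_u(x)$ and $\psi(x,y)=\Ex\chi_u(x)\chi_v(y)$. For words of even weight, define
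\begin{equation}\label{eq:xi}
\xi^*(x,y)=\frac{1+\eta(x)+\eta(y)+\eta(x+y)+342\,\psi(x,y)}{400},
\end{equation}
and let $\xi^*(x,y)=0$ otherwise. This is the MacWilliams formula for the biweight enumerator of an extended Hamming code \cite[Ch.~5]{MS77}, evaluated at length $20$, where there is no such code. It is symmetric in $x,y,x+y$ and unchanged when $x$ or $y$ is complemented. We have $\xi^*(x)=(1+\eta(x))/20$ and $\eta(x)=19(-1)^i\binom{10}{i}/\binom{20}{2i}$ for $|x|=2i$, which gives
\[
\begin{array}{c|cccccc}
|x|&0,20&2,18&4,16&6,14&8,12&10\\\hline
\eta(x)&19&-1&3/17&-1/17&7/221&-63/2431\\
\xi^*(x)&1&0&1/17&4/85&57/1105&592/12155
\end{array}
\]
The \emph{type} of $(x,y)$ is the multiset of sizes of the four cells into which $x$ and $y$ cut the coordinates.

\begin{lemma}\label{lem:20}
The function $\xi^*$ satisfies \eqref{eq:S1} and \eqref{eq:S2} for $(n,d)=(20,4)$. If none of $x,y,x+y$ is $0$ or $\one$, then
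\begin{equation}\label{eq:ratio}
\xi^*(x,y)\le \xi^*(x)/\max\{|x|,20-|x|\},
\end{equation}
except for the type $(14,2,2,2)$, where $\xi^*(x,y)=\xi^*(x)/15$.
\end{lemma}

\begin{proof}
Given $v$, the word $u$ is uniform among those that contain half of $v$ and half of its complement. Hence
\begin{equation}\label{eq:cond}
\Ex[\chi_u(x)\mid v]=0\quad(|x|=1),\qquad \Ex[\chi_u(x)\mid v]=-\frac{1+\chi_v(x)}{18}\quad(|x|=2).
\end{equation}
So $\xi^*(x,y)=0$ when $|x|=2$. For \eqref{eq:S1} and \eqref{eq:ratio}, it remains to treat the case where $x,y,x+y$ have even weights between $4$ and $16$.

Suppose that two of the three words have weight $4$ or $16$. By symmetry, let $|x|=|y|=4$, and put $r_t=\xi^*(x,y)/\xi^*(x)$ with $t=|x\cap y|$. The character of a balanced word sums to zero over the neighbors of any word $z$. So, for odd $z$, the sum of $\xi^*(x,y)$ over the neighbors $y$ of $z$ is $\xi^*(x)$. Taking $|z|=3$ gives
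\[
15r_2=1,\qquad 3r_2+14r_1=1,\qquad 4r_1+13r_0=1.
\]
Thus $(r_2,r_1,r_0)=(1/15,\,2/35,\,27/455)$. The third word has weight $4,6,8$, respectively, and $\xi^*(x,y)/\xi^*(x+y)$ is $1/15,\,1/14,\,9/133$. These values are as claimed.

Suppose that at most one of the three words has weight $4$ or $16$. The cell sizes $c_1\ge\dots\ge c_4$ then have equal parity and satisfy $c_3+c_4\ge4$ and $c_2+c_4\ge6$. Among these twenty types, the one with the fewest pairs is $(12,4,2,2)$, which has $12\cdot 20!/(12!\,4!\,2!\,2!)>6\cdot10^8$ pairs. The function $\psi$ is constant on each type, and Parseval's identity gives $\sum_{x,y}\psi(x,y)^2=4^{20}(5!)^4/20!<94$. Therefore $342|\psi(x,y)|<0.14$, and $\xi^*(x,y)>0$ by the table. Moreover,
\[
\frac{20\,\xi^*(x,y)}{\xi^*(x)}=1+\frac{\eta(y)+\eta(x+y)+342\,\psi(x,y)}{1+\eta(x)}.
\]
This is less than $1.21<20/16$ if $|x|\in\{4,16\}$, and less than $1.38<20/14$ otherwise. This proves \eqref{eq:ratio}, and the rest of \eqref{eq:S1} follows from the table.

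The operator $(Hg)(v)=\Ex[g(u)\mid v]$ lies in the Bose--Mesner algebra of the Johnson scheme $J(20,10)$. By \eqref{eq:cond}, its eigenvalues on the first three eigenspaces are $1,0,-1/18$. The other eigenspaces have dimension at least $\binom{20}3-\binom{20}2=950$, and $\operatorname{tr}H^2=\binom{20}{10}/\binom{10}5^2<3$. Since $2/950<1/18^2$, all eigenvalues are at least $-1/18$.

For a real vector $h$ on the even words, put $\tilde h(u)=\sum_xh(x)\chi_u(x)$. On balanced words write $\tilde h=c+g$, with $c$ constant and $\Ex g=0$. Then
\[
400\,h^TRh=(\tilde h(0)+19c)^2+19\,\Ex\big[g(u)^2+18g(u)g(v)\big]\ge0.
\]
Finally, let $(u',v')$ be $(0,0),(u,0),(0,u),(u,u),(u,v)$ with probabilities proportional to $1,19,19,19,342$, and then complement each entry independently with probability $1/2$. We get $\xi^*(x,y)=\Ex\chi_{u'}(x)\chi_{v'}(y)$ for all $x,y$. So $h^TR'h=\frac12\Ex(\tilde h(u')-\tilde h(v'))^2\ge0$ for every real vector $h$.
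\end{proof}

\begin{lemma}\label{lem:lin}
For $n\in\{18,19\}$, the restriction of $\xi^*$ to the words supported on the first $n$ coordinates satisfies all constraints of the complete program, except possibly \eqref{eq:L1} for $l\ge17$. It has $M_l=2^{l-1}/20$ for $17\le l\le n$.
\end{lemma}

\begin{proof}
Restriction preserves \eqref{eq:S1} and \eqref{eq:S2}. For $l\ge1$ we have $M_l=2^{l-1}(1+19q_l)/20$, where $q_l\le2^{1-l}$ is the probability that $u$ is constant on $l$ given coordinates. In particular $q_l=0$ for $l>10$. Shortened extended Hamming codes have at least $(2^{l-1}+19)/20$ words for $4\le l\le16$, and $M_l=1$ for $l\le3$. This gives \eqref{eq:L1} for $l\le16$.

For $n=18$ we have $A_{14}=144$, $A_{16}=9$, and $A_{15}=A_{17}=A_{18}=0$, while $P=44$ and $Q=37$ \cite[Ch.~17]{MS77}. Thus \eqref{eq:L2} is $9\le9$, \eqref{eq:L3} is $702\le792$, and the left side of \eqref{eq:L4} is zero. For $n=19$, the only nonzero term on the left of \eqref{eq:L2}--\eqref{eq:L4} is $A_{16}=57=A(19,4,3)$.

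For $6\le|x|\le14$ we have $\xi^*(x)<1/19$, so \eqref{eq:L5} follows from the Graham--Sloane bound $A(n,4,i)\ge\binom ni/n$ \cite{GS80}. A Steiner quadruple system on $20$ points \cite{Han60} contains a fraction $1/17$ of the words of weight $4$, and the complements of its blocks do the same for weight $16$. Averaging over the choice of $n$ coordinates gives \eqref{eq:L5} for $i=4,16$. The other weights are trivial.

Constraint \eqref{eq:L6} is \eqref{eq:L5} if $x=0$, and is trivial if $y\in\{0,x\}$. Otherwise we use the coloring idea of \cite{GS80}. Put $q=\max\{|x|,20-|x|\}$. Label the points of $x$ by distinct residues modulo $q$, and do the same for its complement. Color each word $y$ with given $|y\cap x|$ and $|y\setminus x|$ by the sum of its labels. Two such words at distance $2$ get different colors, so some code contains a fraction at least $1/q$ of them. Now \eqref{eq:ratio} gives \eqref{eq:L6}. For the type $(14,2,2,2)$, the word $y$ meets the part of size $16$ in a pair or the complement of a pair. On that part use a proper $15$-edge-coloring of $K_{16}$ in place of the label sum, and work modulo $15$.
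\end{proof}

\subsection{The optimal value}

\begin{theorem}\label{thm:exact}
Let $a_l$ be the upper bound on $A(l,4)$ used in \eqref{eq:L1}, and assume $a_{17}\le3276$. For every partition, the complete program has value $2a_{17}$ for $(18,4)$ and value $\min\{4a_{17},2a_{18}\}$ for $(19,4)$. For $a_{17}=3276$ and $a_{18}=6552$, these values are $6552$ and $13104$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:collapse}, we may assume that $\xi$ is $S_n$-invariant. Since $R+R'\succeq0$, the function $\xi(x)$ has a nonnegative Fourier transform. Poisson summation gives $M_l\ge2^{l-n}M_n$, and the upper bound follows.

For $n=18$, take the repetition code. For $n=19$, take the linear code whose generator matrix has as columns the $16$ vectors outside a hyperplane of $\F^5$ and three distinct vectors in it with sum zero. Being a code of minimum distance at least $4$, each gives a feasible point. This point has $M_n\le32$ and $M_l=2^{l-n}M_n$ for $l\ge17$. Along the segment joining it to the point in Lemma~\ref{lem:lin}, these equalities persist and $M_n$ increases to $2^{n-17}\cdot3276.8$. So the segment contains a feasible point with the stated value.
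\end{proof}

Thus $6551.93$ and $13087.5$ are not the values of the program stated in \cite{TLY23}. We have not traced the discrepancy to a particular step of that computation.

\section{Generalization}\label{sec:gen}

\subsection{Semidefinite constraints from rooted partitions}\label{sub:root}

Let $f_x$, $x\in\F^n$, be commuting variables with $f_x^2=f_x$ and $f_xf_y=0$ for $0<|x+y|<d$. For disjoint sets $S,U$ of words, called \emph{roots}, put $f_{S,U}=\prod_{x\in S}f_x\prod_{x\in U}(1-f_x)$. Let $\Art_k(n,d)$ be the value of the following SDP, whose unknown is a linear functional $\cL$ on the real polynomials of degree at most $k$:
\begin{align*}
\text{maximize }\ &\textstyle\sum_x\cL(f_x)\\
\text{subject to }\ &\cL(1)=1,\qquad \cL(f_{S,U})\ge0\quad(|S|+|U|\le k),\\
&\cL(f_{S,U}\,h^2)\ge0\quad(|S|+|U|\le k-2,\ \deg h\le1).
\end{align*}
This is the relaxation $L^{k-1}$ of \cite{GLV09} with nonnegativity constraints added. Evaluation at a code shows that $A(n,d)\le\Art_k(n,d)$.

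We may assume that $\cL$ is invariant under isometries and that one root is $0$. The roots cut the coordinates into at most $2^{k-3}$ cells, and the matrix $(\cL(f_{S,U}f_xf_y))_{x,y}$ lies in the split Terwilliger algebra of that partition. A single root gives $R$ and $R'$, up to a scalar. Every partition occurs once $k$ is large enough.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there is an $n_0(k)$ such that
\[
\Art_k(n,4)=\frac{2^{n-1}}{4\lceil n/4\rceil}\qquad\text{for all }n\ge n_0(k).
\]
\end{theorem}

Unless $4\lceil n/4\rceil$ is a power of two, this value is not an integer and therefore exceeds $A(n,4)$. The upper bound is the argument of \cite{BB77}, which we check inside the SDP. Write $B(z)$ for the ball of radius one about $z$.

\begin{lemma}\label{lem:upper}
For $k\ge3$ we have $\Art_k(n+1,4)\le2\Art_k(n,4)$. If $n\ge5$ and $n\equiv1\pmod4$, then $\Art_k(n,4)\le2^{n-1}/(n+3)$.
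\end{lemma}

\begin{proof}
For the first claim, restrict $\cL$ to the two half-cubes. For the second, put $N=n-1$, $g_x=f_{x0}+f_{x1}$ for $x\in\F^N$, and $M=\sum_x\cL(g_x)$. The numbers $b_u=\cL\big((\sum_x\chi_u(x)g_x)^2\big)$ are nonnegative, and $b_0\ge M^2$. With $z=N-2|u|$, let
\[
\beta(u)=z^2+2z-2+2(-1)^{|u|}(z+1).
\]
This is $z(z+4)$ if $z\equiv0\pmod4$ and $z^2-4$ if $z\equiv2\pmod4$, so it is nonnegative. Put $G_x=\sum_{y\in B(x+\one)}g_y$. Then $G_x^2=G_x$, so $\cL(g_x(1-G_x))=\cL(g_x(1-G_x)^2)\ge0$. Expanding $\beta$ in characters gives
\[
2^{-N}N(N+4)M^2\le2^{-N}\sum_u\beta(u)b_u=(N-2)M+2\sum_x\cL(g_xG_x)\le NM.\qedhere
\]
\end{proof}

It remains to construct a feasible point of value $2^{n-1}/n$ for every large multiple $n$ of $4$. From now on, words have length $N=n-1$, so a ball has $n$ words. We let $n\to\infty$ in a fixed residue class modulo $2^k$. Implied constants depend only on $k$. Let $C_0$ be twice the total number of partitions of the sets $\{1,\dots,j\}$, $j\le k$, and fix
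\[
K=2C_0+2k+2,\qquad C=C_0+K/2,\qquad K_1=2C+2^k+2k+2,\qquad L=2K_1+1.
\]

\subsection{A solution for nearby words}

Consider tuples $\bx=(x_1,\dots,x_j)$ with $j\le k$. Write $\bx_{-a}$ for $\bx$ without $x_a$, and $\Omega_{ab}$ for the set of tuples with $|x_a+x_b|\le2$, where $a\ne b$. The operator $\sB_a$ sums a function over all replacements of $x_a$ by a word of $B(x_a)$. We seek a symmetric function $Y$, equal to $1$ on the empty tuple, such that
\begin{align}
Y(\bx)&=[x_a=x_b]\,Y(\bx_{-b})\quad\text{on }\Omega_{ab},\label{eq:M1}\\
\sB_aY(\bx)&=Y(\bx_{-a}).\label{eq:M2}
\end{align}
The probability that a random perfect code contains $x_1,\dots,x_j$ satisfies these equations.

We will write $Y=\sum_\pi\mu_\pi$, where $\pi$ runs over the partitions of the \emph{index set} $\{1,\dots,j\}$. Write $\pi\le\rho$ if $\pi$ refines $\rho$, and $\rho-b$ for $\rho$ with the index $b$ deleted. A \emph{pair of $\rho$} consists of two indices in the same block. For a pair $ab$ of $\rho$, put
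\[
Y_\rho=\sum_{\pi\le\rho}\mu_\pi,\qquad F^\rho_{ab}=[x_a=x_b]\,\mu_{\rho-b}-\sum_\pi\mu_\pi.
\]
The last sum is over the $\pi$ obtained from $\rho$ by cutting one block into two parts that separate $a$ from $b$. Collecting terms gives
\begin{equation}\label{eq:mob}
\sum_{\substack{\rho'\le\rho\\ ab\text{ a pair of }\rho'}}\big(\mu_{\rho'}-F^{\rho'}_{ab}\big)=Y_\rho-[x_a=x_b]\,Y_{\rho-b}.
\end{equation}
Hence the right side vanishes on $\Omega_{ab}$ for all such $\rho$ if and only if, for all such $\rho$,
\begin{equation}\label{eq:cut}
\mu_\rho=F^\rho_{ab}\quad\text{on }\Omega_{ab}.
\end{equation}

Let $s_\pi(\bx)$ be the number of coordinates at which the words in some block of $\pi$ disagree. We write $s(\bx)$ when $\pi$ has one block. The \emph{cumulants} $\kappa$ of a function $Y^\circ$ are defined, as usual, by
\[
Y^\circ=\sum_\pi\mu^\circ_\pi,\qquad \mu^\circ_\pi(\bx)=\prod_{A\in\pi}\kappa(\bx_A).
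\]

\begin{lemma}\label{lem:local}
For large $n$ there is a symmetric, isometry-invariant function $Y^\circ$ on the tuples with $s(\bx)\le K$ that satisfies \eqref{eq:M1}, and satisfies \eqref{eq:M2} when $s(\bx)<K$. Its cumulants have the following properties.
\begin{enumerate}
\item[(i)] $\kappa=1/n$ for $j=1$, and $\sB_a\kappa(\bx)=0$ for $j\ge2$ and $s(\bx)<K$.
\item[(ii)] If $\bx$ has $r$ distinct words, then $\kappa(\bx)=O(n^{-r})$. If also $r\ge2$ and these words have mutual distances at least $3$, then $\kappa(\bx)=O(n^{-r-1})$.
\item[(iii)] $\kappa(\bx)=O(n^{-1-s(\bx)/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$ and then on $s=s(\bx)$, starting with $Y^\circ=1/n$ for $j=1$. Let $j\ge2$. Call a coordinate \emph{private for $a$} if $x_a$ differs there from all the other words. Flip $x_a$ at such a coordinate, and write down \eqref{eq:M2} for the resulting tuple and the index $a$. In this equation, $N-s+1$ terms equal $Y^\circ(\bx)$. The other $s$ terms belong to tuples $\bx'$ with $s(\bx')\in\{s-1,s-2\}$. We call it equation $(\bx,a)$. Every required instance of \eqref{eq:M2} has this form. There are three cases.

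1) If $\bx\in\Omega_{ab}$ for some $a,b$, define $Y^\circ(\bx)$ by \eqref{eq:M1}. The choice of $a,b$ does not matter: the result is zero if two words have distance $1$ or $2$, and otherwise it is the value on the underlying set. For $i\ne a,b$, equation $(\bx,i)$ reduces to $0=0$ or to an equation for $j-1$ words. Equation $(\bx,a)$ holds because its ball contains $x_b$, and every other word of that ball has distance $1$ or $2$ from $x_b$. The same applies to $(\bx,b)$.

2) Otherwise, if some index $a$ has a private coordinate, define $Y^\circ(\bx)$ by equation $(\bx,a)$. Suppose that $b$ also has one. For $j=2$ the two equations coincide. For $j\ge3$, put $D_a=\sB_aY^\circ-Y^\circ(\bx_{-a})$. By induction on $j$,
\[
\sB_bD_a=\sB_a\sB_bY^\circ-Y^\circ(\bx_{-a,-b})=\sB_aD_b.
\]
Evaluate this at the tuple obtained from $\bx$ by flipping both private coordinates. By induction on $s$, the two sides are $N-s+2$ times the errors in equations $(\bx,a)$ and $(\bx,b)$. So these equations are equivalent.

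3) In the remaining case, choose $Y^\circ(\bx)$ so that $\kappa(\bx)=0$.

The partitions in which $\{a\}$ is a block already contribute $Y^\circ(\bx_{-a})$ to $\sB_aY^\circ$. This gives (i) by induction on $j$.

We prove (ii) together with the claim that $Y^\circ(\bx)=n^{-j}(1+O(1/n))$ in cases 2 and 3. In case 2, the ball contains none of the other words, so each of the other $s$ terms is $O(n^{-j})$, and the claim follows. In case 3, it follows from (ii) for shorter tuples. Now $\kappa(\bx)$ is a fixed linear combination of the products $\prod_{A\in\pi}Y^\circ(\bx_A)$, each of which is $O(n^{-r})$. Suppose that the distinct words have distances at least $3$. Then each product is within a factor $1+O(1/n)$ of its value for independent Bernoulli variables of mean $1/n$ attached to the words. The cumulant of those variables vanishes for $r\ge2$. This proves (ii).

Since $Y^\circ_\rho=\prod_{A\in\rho}Y^\circ(\bx_A)$, the family $\mu^\circ$ satisfies \eqref{eq:cut} when $s_\rho\le K$. In case 1, apply this with one block. A cut into parts $A\ni a$ and $A'\ni b$ has $s\le s(\bx_A)+s(\bx_{A'})+2$, so (iii) follows by induction. In case 2, property (i) gives $(N-s+1)\kappa(\bx)=O(n^{-1-(s-2)/2})$. In case 3 there is nothing to prove.
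\end{proof}

\subsection{Extension to all words}

For a partition $\pi$, let $E_\pi\subseteq\F^j$ consist of the vectors with even weight on every block. Regard $\bx$ as a $j\times N$ matrix. The \emph{class} of a column is its coset modulo $E_\pi^\perp$, the space of vectors constant on every block. Thus $s_\pi(\bx)$ counts the columns of nonzero class. A \emph{$\pi$-function} $F$ is a function of $\bx$ that depends only on the number of columns in each class. Introduce a variable $t_c$ for each class $c$, and put
\[
\widehat F=\sum_{c_1,\dots,c_N}F(c_1,\dots,c_N)\,t_{c_1}\cdots t_{c_N},\qquad \ell_\epsilon=\sum_c(-1)^{\epsilon\cdot c}t_c\quad(\epsilon\in E_\pi).
\]
For $\nu\in\Z^{E_\pi}$, put $\ell^\nu=\prod_\epsilon\ell_\epsilon^{\nu_\epsilon}$ and $w_a(\nu)=\sum_{\epsilon_a=1}\nu_\epsilon$. If $\nu\ge0$ has sum $N$, let
\[
\Phi_\nu(\bx)=\Ex\prod_a\chi_{u_a}(x_a),
\]
where $u_1,\dots,u_j$ are the rows of a uniformly random matrix having $\nu_\epsilon$ columns equal to $\epsilon$. Row $a$ has weight $w_a(\nu)$, so
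\begin{equation}\label{eq:Phi}
\widehat\Phi_\nu=\ell^\nu,\qquad \sB_a\Phi_\nu=(n-2w_a(\nu))\,\Phi_\nu.
\end{equation}
The $\Phi_\nu$ form a basis of the $\pi$-functions. If $\pi\le\rho$, a $\pi$-function is also a $\rho$-function, with the same polynomial in the $\ell_\epsilon$.

We expand at $\ell=\one$ by putting $t_0=1$ and using the other $t_c$ as variables. A coefficient of bounded degree $e$ in $\widehat F$ is a value of $F$ at a tuple with $s_\pi=e$, multiplied by a number of order $n^e$. If $\nu_\epsilon=n/|E_\pi|+O(1)$ for all $\epsilon$, then $\log\ell^\nu$ has linear coefficients $O(1)$ and higher coefficients $O(n)$. Therefore
\begin{equation}\label{eq:taylor}
\text{the coefficients of bounded degree $e$ in $\ell^{\pm\nu}$ are }O(n^{e/2}).
\end{equation}

Fix a partition $\rho$ without singletons and put $E=E_\rho$. Let $\delta_\epsilon$ be the standard basis of $\Z^E$, let $e_a$ denote a unit vector of length $j$, and put $w=(w_1,\dots,w_j)$. For the pairs $ab$ of $\rho$, define the lattices
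\[
\Lambda=\Big\{\lambda\in\Z^E:\sum_\epsilon\lambda_\epsilon=0\Big\},\qquad \Lambda^0=\Lambda\cap\ker w,\qquad \Lambda_{ab}=\langle\delta_{\epsilon+e_a+e_b}-\delta_\epsilon:\epsilon\in E\rangle.
\]
Let $\cR$ and $\cR^0$ be the rings of complex Laurent polynomials in $\ell$ with exponents in $\Lambda$ and $\Lambda^0$. Let $I_{ab}\subseteq\cR$ and $J_{ab}\subseteq\cR^0$ be the ideals generated by the $\ell^\lambda-1$ with $\lambda\in\Lambda_{ab}$ and $\lambda\in\Lambda_{ab}\cap\Lambda^0$, respectively. For $p\in(\mathbb C^*)^E$, let $\fm_p\subset\cR$ and $\fn_p\subset\cR^0$ be the ideals of functions vanishing at $\ell=p$.

The differences $\ell_{\epsilon+e_a+e_b}-\ell_\epsilon$ span the same space as the $t_c$ with $c_a\ne c_b$. So, for a $\rho$-function $F$ and any $\nu$ of sum $N$,
\begin{equation}\label{eq:dict}
\begin{aligned}
\widehat F/\ell^\nu\in I_{ab}^e&\iff F=0\text{ whenever }|x_a+x_b|<e,\\
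\widehat F/\ell^\nu\in\fm_\one^e&\iff F=0\text{ whenever }s_\rho<e.
\end{aligned}
\end{equation}
If $F$ vanishes on the intersection of two such sets of tuples, then $\widehat F/\ell^\nu$ lies in the sum of the two ideals.

We also need local coordinates $\theta_c$, $c\ne0$, at a point $p$. They are given by
\[
\ell^\lambda=p^\lambda\exp\Big(\sum_{c\ne0}\theta_c\sum_\epsilon(-1)^{\epsilon\cdot c}\lambda_\epsilon\Big).
\]
The completion of $\cR$ at $p$ is the power series ring in all the $\theta_c$. The completion of $\cR^0$ is the subring in which no $\theta_{e_a}$ occurs. The derivation $W_a:\ell^\lambda\mapsto w_a(\lambda)\ell^\lambda$ equals $-\frac12\partial/\partial\theta_{e_a}$. Over $\mathbb Q$, the lattice $\Lambda_{ab}$ spans the same space as the characters $\epsilon\mapsto(-1)^{\epsilon\cdot c}$ with $c_a\ne c_b$. Hence each of $I_{ab}$ and $J_{ab}$ becomes either the unit ideal or the ideal generated by those variables $\theta_c$ of its ring that have $c_a\ne c_b$.

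\begin{lemma}\label{lem:alg}
Let $ab$ and $a'b'$ be pairs of $\rho$, possibly equal, and let $\Lambda'=\Lambda^0+\Lambda_{ab}+\Lambda_{a'b'}$.
\begin{enumerate}
\item[(i)] There is a homomorphism $r:\Lambda'\to\Lambda^0$ that fixes $\Lambda^0$ and maps each of $\Lambda_{ab}$ and $\Lambda_{a'b'}$ into itself.
\item[(ii)] $\cR^0\cap(I_{ab}^3+I_{a'b'}^3)=J_{ab}^3+J_{a'b'}^3$. If $I_{ab}\subseteq\fm_p$, then $\cR^0\cap(I_{ab}^3+\fm_p^e)=J_{ab}^3+\fn_p^e$.
\item[(iii)] A finite system of congruences in $\cR^0$, modulo powers of ideals of the form $J_{ab}$ or $\fn_p$, is solvable if every two of its congruences are simultaneously solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $r=\mathrm{id}-\sigma w$, where $\sigma$ is a linear section of $w$ that maps $w(\Lambda_{ab})$ into $\Lambda_{ab}$ and $w(\Lambda_{a'b'})$ into $\Lambda_{a'b'}$. If the pairs are equal or disjoint, we get $\sigma$ by lifting bases. Otherwise write the pairs as $ab$ and $bb'$. Then $w(\Lambda_{ab})$ has basis $e_a+e_b,\,2e_b$, and $w(\Lambda_{bb'})$ has basis $2e_b,\,e_b+e_{b'}$. These three vectors are independent, and $2e_b$ has the lift
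\[
\delta_{e_a+e_b}+\delta_{e_b+e_{b'}}-\delta_{e_a+e_{b'}}-\delta_0\in\Lambda_{ab}\cap\Lambda_{bb'}.
\]

(ii) Deleting all monomials with exponents outside $\Lambda'$ is a $\mathbb C[\Lambda']$-linear map on $\cR$. Follow it by the ring homomorphism induced by $r$. The composite fixes $\cR^0$ and maps $I_{ab}^3+I_{a'b'}^3$ into $J_{ab}^3+J_{a'b'}^3$. For the second identity, pass to the completions at $p$ and set all $\theta_{e_i}$ equal to zero.

(iii) In every completion of $\cR^0$, the ideals in question are monomial ideals in the same variables. Monomial ideals form a distributive lattice, and identities between finite sums and intersections of ideals can be checked in the completions. So our ideals generate a distributive lattice. Suppose that $g$ solves the congruences modulo $\mathfrak a_1,\dots,\mathfrak a_i$ and that the next congruence prescribes $g'$ modulo $\mathfrak a$. Then $g-g'\in\bigcap_l(\mathfrak a_l+\mathfrak a)=\big(\bigcap_l\mathfrak a_l\big)+\mathfrak a$. Thus $g$ can be corrected to solve this congruence too.
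\end{proof}

Suppose that $\{a',b'\}$ is a block of $\pi$, and that $c\in\F^j$ has nonzero class and vanishes at $a'$ and $b'$. We call $p_\epsilon=(-1)^{\epsilon_{a'}(c\cdot\epsilon)}$, $\epsilon\in E_\pi$, a \emph{sign point} of $\pi$. Vanishing at these points will be needed in Case~1 of Lemma~\ref{lem:psd}.

\begin{proposition}\label{pro:global}
For large $n$ there are real $\pi$-functions $\mu_\pi$, for all partitions of at most $k$ indices, with the following properties.
\begin{enumerate}
\item[(a)] The family is invariant under renaming of indices, $\mu_\emptyset=1$, and $\mu_\pi=\mu_{\pi-a}/n$ if $\{a\}$ is a block.
\item[(b)] $\mu_\pi=\sum_\nu\gamma_\nu\Phi_\nu$, where $\gamma_\nu=O(n^C)$, $\nu_\epsilon=n/|E_\pi|+O(1)$, and $w_a(\nu)=n/2$ unless $\{a\}$ is a block.
\item[(c)] Equation \eqref{eq:cut} holds.
\item[(d)] $\mu_\pi=\mu_\pi^\circ$ whenever $s_\pi\le K$.
\item[(e)] $\widehat\mu_\pi$ vanishes to order at least $L$ at every sign point of $\pi$.
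\end{enumerate}
\end{proposition}

\begin{proof}
We treat partitions with fewer indices first and, for a given number of indices, those with more blocks first. At the $i$th step the coefficients will be $O(n^{K/2+2i})$, which gives the bound in (b). If $\rho$ has a singleton, define $\mu_\rho$ by (a). The other properties are then inherited.

Suppose that $\rho$ has no singleton. Twice the indicator vector of a block is a sum, over $\Z$, of vectors $e_a+e_b$ around a cycle through the block. Since $n/2$ is even, there is a $\nu^*\in\Z^E$ of sum $N$ with $w_a(\nu^*)=n/2$ for all $a$. Choose it for one large length $n_1$ in our residue class. For $n=n_1+2^kq$, add $2^kq/|E|$ to each entry. We look for $\widehat\mu_\rho=\ell^{\nu^*}g$ with $g\in\cR^0$. The functions $F_{ab}=F^\rho_{ab}$ are already defined.

\emph{Step 1: reduction to bounded exponents.} Fix a pair $ab$ and write $\epsilon'=\epsilon+e_a+e_b$. For a cut $\pi$ occurring in $F_{ab}$, the group $E_\pi$ contains exactly one of $\epsilon,\epsilon'$ for each $\epsilon\in E$. So does $E_{\rho-b}=\{\epsilon\in E:\epsilon_b=0\}$. The polynomial of $[x_a=x_b]\mu_{\rho-b}$ arises from $\widehat\mu_{\rho-b}$ by the substitution $\ell_\epsilon\mapsto(\ell_\epsilon+\ell_{\epsilon'})/2$. By (b), therefore, $\widehat F_{ab}/\ell^{\nu^*}$ is a linear combination of finitely many terms $GP^q$. Here $G$ is independent of $n$, and
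\[
P=\prod_{\epsilon\in E_\pi}\Big(\frac{\ell_\epsilon}{\ell_{\epsilon'}}\Big)^{2^k/|E|}\quad\text{or}\quad P=\prod_{\epsilon\in E_{\rho-b}}\Big(\frac{(\ell_\epsilon+\ell_{\epsilon'})^2}{4\ell_\epsilon\ell_{\epsilon'}}\Big)^{2^k/|E|}.
\]
In both cases $P-1\in I_{ab}$. Replace $P^q$ by $1+q(P-1)+\binom q2(P-1)^2$. We obtain $f_{ab}\equiv\widehat F_{ab}/\ell^{\nu^*}\pmod{I_{ab}^3}$ with exponents in a fixed finite set. The coefficients have grown by a factor $O(n^2)$.

\emph{Step 2: passage to $\cR^0$.} Every exponent $\lambda$ of $f_{ab}$ has $w_i(\lambda)=0$ for $i\ne a,b$. Also $w_a(\lambda)+w_b(\lambda)$ is even, because the row weights in (b) are $0$ or $n/2$. If $\{a,b\}$ is a block, then $w_a=w_b$. It follows that $w(\lambda)\in w(\Lambda_{ab})$, that is, $\lambda\in\Lambda^0+\Lambda_{ab}$. Put $g_{ab}=r(f_{ab})\in\cR^0$, with $r$ from Lemma~\ref{lem:alg}(i) for this single pair.

We claim that $g_{ab}\equiv f_{ab}\pmod{I_{ab}^3}$. If $|x_a+x_b|\le1$, then $\sB_aF_{ab}=0$. Indeed, the first term of $F_{ab}$ contributes $\mu_{\rho-a}$, the cut with block $\{a\}$ contributes $-\mu_{\rho-a}$, and the other cuts contribute zero by (b). The same holds for $b$. By \eqref{eq:Phi} and \eqref{eq:dict}, $W_af_{ab}$ and $W_bf_{ab}$ lie in $I_{ab}^2$, so their derivatives lie in $I_{ab}$. The vector $r(\lambda)-\lambda\in\Lambda_{ab}$ depends linearly on $w(\lambda)$. Taking logarithms modulo $I_{ab}^3$, we can write $\ell^{r(\lambda)-\lambda}\equiv\exp(w_a(\lambda)\phi_a+w_b(\lambda)\phi_b)$ with $\phi_a,\phi_b\in I_{ab}$. Thus
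\[
g_{ab}-f_{ab}\equiv\sum_{1\le i+i'\le2}\frac{\phi_a^i\phi_b^{i'}}{i!\,i'!}\,W_a^iW_b^{i'}f_{ab}\equiv0\pmod{I_{ab}^3}.
\]

Next, extend $\mu^\circ_\rho$ from $\{s_\rho\le K\}$ by zero, and put $f_0=\widehat{\mu^\circ_\rho}/\ell^{\nu^*}$. By Lemma~\ref{lem:local}(i), $W_af_0\in\fm_\one^K$ for all $a$. So the Taylor polynomial of $f_0$ of degree $K$ involves no $\theta_{e_a}$, and there is a $g_0\in\cR^0$ with $g_0\equiv f_0\pmod{\fm_\one^{K+1}}$. Lemma~\ref{lem:local}(iii) gives $\mu_\rho^\circ=O(n^{-s_\rho/2})$. By \eqref{eq:taylor}, we can choose $g_0$ with exponents in a fixed finite set and coefficients $O(n^{K/2})$.

\emph{Step 3: compatibility.} Consider the system
\begin{equation}\label{eq:system}
g\equiv g_{ab}\pmod{J_{ab}^3},\qquad g\equiv g_0\pmod{\fn_\one^{K+1}},\qquad g\equiv0\pmod{\fn_p^L},
\end{equation}
over all pairs $ab$ and sign points $p$ of $\rho$. By \eqref{eq:mob} and induction,
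\[
F_{ab}=[x_a=x_b]\,Y_{\rho-b}-\sum_{\pi<\rho}\mu_\pi\quad\text{on }\Omega_{ab}.
\]
The first term is zero if two words in a block have distance $1$ or $2$. Otherwise it is the value obtained after deleting all repetitions within blocks. So $F_{ab}=F_{a'b'}$ on $\Omega_{ab}\cap\Omega_{a'b'}$. Also $F_{ab}=\mu_\rho^\circ$ on $\Omega_{ab}\cap\{s_\rho\le K\}$, by (d) and by \eqref{eq:cut} for $\mu^\circ$. By \eqref{eq:dict} and Lemma~\ref{lem:alg}(ii), any two congruences of the first two kinds are compatible.

Let $p$ be the sign point given by $\{a',b'\}$ and $c$, and put $e'=e_{a'}+e_{b'}$. Choose $\zeta\in E$ with $\zeta_{a'}=0$ and $c\cdot\zeta=1$. Then
\[
\lambda=\delta_0-\delta_{e'}-\delta_\zeta+\delta_{\zeta+e'}\in\Lambda^0\cap\Lambda_{a'b'}\quad\text{and}\quad p^\lambda=-1.
\]
So $\fn_p$ is comaximal with $\fn_\one$ and with $J_{a'b'}$. Taking $\zeta=e_a+e_b$ shows that it is comaximal with $J_{ab}$ whenever $c_a\ne c_b$. For every remaining pair $ab$ we have $I_{ab}\subseteq\fm_p$. Since $c_a=c_b$, the point $p$ then restricts to a sign point of $\rho-b$ and of each cut in $F_{ab}$. By (e), $g_{ab}\in I_{ab}^3+\fm_p^L$, and Lemma~\ref{lem:alg}(ii) gives compatibility. Two congruences of the third kind are trivially compatible.

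\emph{Step 4: solution.} By Lemma~\ref{lem:alg}(iii), the system \eqref{eq:system} is solvable. Its ideals do not depend on $n$, and its data $((g_{ab}),g_0)$ lie in a fixed finite-dimensional space. Choose solutions for a basis of the subspace of compatible data, and extend linearly. Then $g$ has exponents in a fixed finite set, and its coefficients are at most a constant times the largest coefficient of the data. For large $n$, $\ell^{\nu^*}g$ is a polynomial. It defines a $\rho$-function satisfying (b)--(e). Take its real part, average over the permutations of indices that preserve $\rho$, and transfer it to all renamings of $\rho$. These operations preserve (b)--(e) and give (a).
\end{proof}

From now on $Y=\sum_\pi\mu_\pi$. It satisfies \eqref{eq:M1} by (c), and \eqref{eq:M2} by (a), (b), and \eqref{eq:Phi}.

\subsection{Positive semidefiniteness}

All row weights in (b) are even, so complementing a word changes no $\mu_\pi$. Call a tuple \emph{separated} if all its distances lie between $3$ and $N-3$. The \emph{$\pi$-spread} of a tuple is the number of its columns outside a most frequent class. By complementing some words we can make that class zero, and then $s_\pi$ equals the spread.

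Parseval's identity and Stirling's formula give
\begin{equation}\label{eq:pars}
\sum_\bx\Phi_\nu(\bx)^2=\frac{|E_\pi|^N\prod_\epsilon\nu_\epsilon!}{N!}=O(n^{2^k}),\qquad \sum_\bx\mu_\pi(\bx)^2=O(n^{K_1-2k-2}).
\end{equation}
Here $\nu$ is as in (b), and the sums are over sequences of classes. A sequence of spread greater than $K_1$ has at least $\binom N{K_1}$ rearrangements, for large $n$.

\begin{lemma}\label{lem:small}
We have $\mu_\pi(\bx)=O(n^{-k-1})$ if the $\pi$-spread of $\bx$ exceeds $K_1$, and also if $K<s_\pi(\bx)\le2K_1$. For a separated tuple $S$ of $r\le k$ words, $Y(S)=n^{-r}(1+O(1/n))$.
\end{lemma}

\begin{proof}
The first case follows from \eqref{eq:pars}. For the second, take an exponent $\nu$ from (b) and put $g=\widehat\mu_\pi/\ell^\nu$. Its Taylor coefficients of degree $e\le K$ are $O(n^{e/2})$, by (d), Lemma~\ref{lem:local}(iii), and \eqref{eq:taylor}. Those of bounded degree $e>K$ are $O(n^C)=O(n^{C_0+e/2})$, by (b). Multiplying by $\ell^\nu$, we see that the coefficients of degree $s\le2K_1$ in $\widehat\mu_\pi$ are $O(n^{C_0+s/2})$. Hence $\mu_\pi(\bx)=O(n^{C_0-s_\pi(\bx)/2})=O(n^{-k-1})$.

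For the last claim, the partition into singletons contributes $n^{-r}$. Every other partition contributes $O(n^{-r-1})$, by the first claim or Lemma~\ref{lem:local}(ii), after complementing suitable words.
\end{proof}

Let $V$ be the span of the $\chi_u$ with $|u|=n/2$. This is the space of real functions with sum zero on every ball. Let $V_S\subseteq V$ consist of the functions that vanish within distance $2$ of every word of $S$. It is unchanged when words of $S$ are complemented. Let $\Pi$ be the orthogonal projection onto $V$, and let $\tau\le1$ be its diagonal entry. Its entries are $\tau\varphi_{|x+y|}$, where $|\varphi_i|\le1$ and $(N-i)\varphi_{i+1}+\varphi_i+i\varphi_{i-1}=0$. So $\varphi_i=O(1/n)$ for bounded $i\ge1$.

Let $J$ be a set of coordinates of bounded size, and let $Q$ be the subcube of words supported on $J$. Suppose that $h\in V$ is invariant under all permutations of the coordinates outside $J$. Its Fourier coefficient at a word $u$ of weight $n/2$ then depends only on $u\cap J$. Consequently,
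\begin{equation}\label{eq:junta}
h=\Pi\alpha\ \text{ with $\alpha$ supported on }Q,\qquad h|_Q=\tau(I+O(1/n))\alpha,\qquad \|h\|^2=\tau(1+O(1/n))\|\alpha\|^2.
\end{equation}
In particular, if $\|h\|^2\le\tau$, then $\alpha=O(1)$, and $\alpha_x=O(1/n)$ wherever $h(x)=0$.

\begin{lemma}\label{lem:psd}
Let $S$ be a separated tuple of $r\le k-2$ words, and let $h\in V_S$ with $\|h\|^2=\tau$. Uniformly in $S$ and $h$,
\[
\sum_{x,y}h(x)h(y)Y(S,x,y)=n^{-r-1}(1+O(1/n)),\qquad \sum_xh(x)Y(S,x)=O(n^{-r-1}).
\]
\end{lemma}

\begin{proof}
We estimate the contribution of each $\pi$ to the first sum. Let $\pi'$ be its restriction to the indices of $S$. If $x$ or $y$ forms a singleton, the contribution is zero because $\sum_xh(x)=0$. Otherwise $G(x,y)=\mu_\pi(S,x,y)$ belongs to $V$ in each variable, and there are two cases.

\emph{Case 1: $x$ and $y$ form a block.} Then $G(x,y)=\psi(x+y)$ with $\psi\in V$. If $\pi'$ consists of singletons, then $G=\psi(0)\Pi/\tau$, and the contribution is $\psi(0)=n^{-r}(n^{-1}-n^{-2})$. This is the main term. We show that all other contributions are $O(n^{-r-2})$.

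Suppose that the $\pi'$-spread of $S$ is at most $2K_1$. After complementing words, its nonzero columns lie in a set $J$ with $|J|\le2K_1$, and \eqref{eq:junta} applies to $\psi$. By (d) and Lemmas~\ref{lem:local}(ii) and~\ref{lem:small}, we have $\psi|_Q=O(n^{-r-2})$. Thus $\psi=\Pi\alpha$ with $\tau\alpha=O(n^{-r-2})$. The contribution is $\sum_z\alpha_z\sum_xh(x)h(x+z)=O(n^{-r-2})$.

Suppose that the spread exceeds $2K_1$. Write $E_\pi=E_{\pi'}\times\F$ and, accordingly, $\nu=(\nu^0,\nu^1)$. For $|u|=n/2$, let $S^0$ and $S^1$ be the restrictions of $S$ to the coordinates where $u$ is $0$ and $1$. The eigenvalue of $G$ on $\chi_u$ is $D(u)/\tau$, where
\[
D(u)=\sum_\nu\gamma_\nu\,\Phi_{\nu^0}(S^0)\,\Phi_{\nu^1}(S^1).
\]
It suffices to show that $D(u)=O(n^{-k-1})$. If $S^0$ or $S^1$ has spread greater than $K_1$, this follows from the first estimate in \eqref{eq:pars} on that half, together with $|\Phi|\le1$ on the other. Otherwise the most frequent classes of $S^0$ and $S^1$ differ. After complementing words, they are $0$ and $c\ne0$. Substitute $\ell_{(\epsilon,i)}=\sum_{c'}(-1)^{\epsilon\cdot c'}t^{(i)}_{c'}$ in $\widehat\mu_\pi$. The result is homogeneous in each of $t^{(0)}$ and $t^{(1)}$. A positive multiple of $D(u)$ is the coefficient of the monomial that records the columns of $S^0$ and $S^1$. On putting $t^{(0)}_0=t^{(1)}_c=1$, this becomes a Taylor coefficient of order at most $2K_1<L$ at the sign point given by $c$. So $D(u)=0$ by (e).

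\emph{Case 2: the blocks of $x$ and $y$ meet $S$ in nonempty parts $T$ and $T'$.} These parts are equal or disjoint. Distinct pairs $(x,y)$ give distinct sequences of classes, so $\sum_{x,y}G(x,y)^2=O(n^{K_1-2k-2})$ by \eqref{eq:pars}. If the $\pi'$-spread of $S$ exceeds $K_1$, we may divide this bound by $\binom N{K_1}$, and the contribution is $O(n^{-k-1})$.

Otherwise, complement words and translate the blocks so that $S$ is supported on at most $K_1$ coordinates. The two copies of $h$ become functions in $V_T$ and $V_{T'}$. Let $\sigma$ be the largest singular value of the form $G$ on $V_T\times V_{T'}$. We need $\tau\sigma=O(n^{-r-2})$, and may assume $\sigma>0$. We use multiplicities, as in the argument of Sarnak and Xue \cite{SX91}. The symmetric group on the remaining $N'$ coordinates preserves the form and both spaces. So the singular space of $\sigma$ contains an irreducible module. Like every irreducible module of functions on the cube, it is a Specht module of some shape $(N'-i,i)$.

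If $i>K_1$, its dimension $\binom{N'}i-\binom{N'}{i-1}$ is at least $\binom{N'}{K_1+1}/N'$. The bound on $\sum G^2$ then gives $\sigma=O(n^{-k-1})$.

If $i\le K_1$, the module contains a nonzero vector invariant under the permutations that fix $K_1$ chosen coordinates. The matching singular vector is invariant too. Normalize both to have squared norm $\tau$, and apply \eqref{eq:junta} with $|J|\le2K_1$. We get
\[
\tau\sigma=\sum_{x,y\in Q}\alpha_x\beta_yG(x,y).
\]
Here $\alpha,\beta=O(1)$, while $\alpha_x=O(1/n)$ within distance $2$ of $T$, and $\beta_y=O(1/n)$ within distance $2$ of $T'$. Let $e\in\{0,1,2\}$ count how many of the distances from $x$ to $T$ and from $y$ to $T'$ are at least $3$. By (d) and Lemmas~\ref{lem:local}(ii) and~\ref{lem:small}, $G(x,y)=O(n^{-r-e})$. The second assertion of Lemma~\ref{lem:local}(ii) is what covers $T=T'$, $x=y$, $e=2$. Since $\alpha_x\beta_y=O(n^{e-2})$, every term is $O(n^{-r-2})$. This proves the first estimate.

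For the second sum, only partitions in which $x$ shares a block with a nonempty part $T$ of $S$ contribute. Put $g(x)=\mu_\pi(S,x)$, so that $g\in V$. If the spread of $S$ exceeds $K_1$, then $\|g\|=O(n^{-k-1})$ as in Case~2. Otherwise move $S$ into a bounded subcube $Q$ as before. Then $g$ is invariant under permutations of the other coordinates, so we may replace $h$ by its average under them, which lies in $V_T$. By \eqref{eq:junta}, $\langle h,g\rangle=\sum_{x\in Q}\alpha_xg(x)$. For $x\in T$ we have $\alpha_x=O(1/n)$ and $g(x)=O(n^{-r})$. For $x\notin T$ we have $\alpha_x=O(1)$ and $g(x)=O(n^{-r-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For length $N$ and distance $3$, define $\cL(f_{x_1}\cdots f_{x_j})=Y(x_1,\dots,x_j)$. This is well defined by \eqref{eq:M1}. By \eqref{eq:M2}, a factor $1-f_z$ may be replaced under $\cL$ by the sum of the $f_x$ with $x\in B(z)\setminus\{z\}$. So it suffices to check the constraints with $U=\emptyset$. If two words of $S$ have distance $1$, $2$, $N-2$, or $N-1$, then $Y$ vanishes on every extension of $S$. If two are complementary, one can be deleted. Thus we may assume that $S$ is separated, and then $Y(S)>0$ by Lemma~\ref{lem:small}.

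Let $|S|=r\le k-2$. The space $V_S^\perp$ is spanned by the indicators of balls and of the single words within distance $2$ of $S$. In the presence of the factor $f_{S,\emptyset}$, the corresponding linear forms act as constants, by \eqref{eq:M1} and \eqref{eq:M2}. So it suffices to consider affine forms $c+\sum_xh(x)f_x$ with $h\in V_S$ and $\|h\|^2=\tau$. By Lemmas~\ref{lem:small} and~\ref{lem:psd},
\begin{align*}
\cL\Big(f_{S,\emptyset}\big(c+\textstyle\sum_xh(x)f_x\big)^2\Big)
&\ge\sum_{x,y}h(x)h(y)Y(S,x,y)-\frac{\big(\sum_xh(x)Y(S,x)\big)^2}{Y(S)}\\
&=n^{-r-1}(1+O(1/n))>0.
\end{align*}
Hence $\cL$ is feasible, with value $2^N/n$. Append a parity bit and set the variables of odd words equal to zero. This gives $\Art_k(n,4)\ge2^{n-1}/n$.

There are finitely many residue classes modulo $2^k$, so this holds for every large multiple $n$ of $4$. By Lemma~\ref{lem:upper},
\[
\frac{2^{n-1}}n\le\Art_k(n,4)\le2\Art_k(n-1,4)\le4\Art_k(n-2,4)\le8\Art_k(n-3,4)\le\frac{2^{n-1}}n.
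\]
Thus equality holds throughout.
\end{proof}

\section{Conclusion}\label{sec:conc}

The split matrix inequalities for a fixed partition add nothing to Schrijver's SDP, and the complete program of \cite{TLY23} only reproduces the shortening bound for $(18,4)$ and $(19,4)$. For $d=4$, partitions determined by any bounded number of roots give exactly the Best--Brouwer bound at all large lengths.

Three questions remain. First, our proof gives no useful value of $n_0(k)$, and we do not know how fast $k$ must grow with $n$ before $\Art_k(n,4)$ drops below \eqref{eq:BB}. Second, Theorem~\ref{thm:main} does not cover the larger matrices of \cite{GMS12}, whose rows are indexed by two or more free words, nor added constraints based on integrality such as those in \cite{TY26}. It would be interesting to extend the construction to the former. Third, one may ask for an analogue at $d=6$, where SDPs do improve on linear programming at some small lengths.

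\begin{thebibliography}{BGSV12}

\bibitem[BB77]{BB77} M.~R. Best and A.~E. Brouwer, ``The triply shortened binary Hamming code is optimal,'' \emph{Discrete Math.}, vol.~17, pp.~235--245, 1977.

\bibitem[Bes80]{Bes80} M.~R. Best, ``Binary codes with a minimum distance of four,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, pp.~738--742, 1980.

\bibitem[BGSV12]{BGSV12} C.~Bachoc, D.~C. Gijswijt, A.~Schrijver, and F.~Vallentin, ``Invariant semidefinite programs,'' in \emph{Handbook on Semidefinite, Conic and Polynomial Optimization}, Springer, 2012; arXiv:1007.2905.

\bibitem[Bro]{Bro} A.~E. Brouwer, ``Bounds for binary codes,'' \url{https://aeb.win.tue.nl/codes/binary-1.html}.

\bibitem[CZL26]{CZL26} Z.~Chen, L.~Zhu, and F.~Long, ``A cutting-plane method for exact-size code bounds, with fifteen new upper bounds for binary codes,'' preprint, 2026, as reported in \cite{TY26}.

\bibitem[Del73]{Del73} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

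\bibitem[GLV09]{GLV09} N.~Gvozdenovi\'c, M.~Laurent, and F.~Vallentin, ``Block-diagonal semidefinite programming hierarchies for 0/1 programming,'' \emph{Oper. Res. Lett.}, vol.~37, pp.~27--31, 2009.

\bibitem[GMS12]{GMS12} D.~C. Gijswijt, H.~D. Mittelmann, and A.~Schrijver, ``Semidefinite code bounds based on quadruple distances,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp.~2697--2705, 2012.

\bibitem[Gri01]{Gri01} D.~Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput. Sci.}, vol.~259, pp.~613--622, 2001.

\bibitem[GS80]{GS80} R.~L. Graham and N.~J.~A. Sloane, ``Lower bounds for constant weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, pp.~37--43, 1980.

\bibitem[Han60]{Han60} H.~Hanani, ``On quadruple systems,'' \emph{Canad. J. Math.}, vol.~12, pp.~145--157, 1960.

\bibitem[Kro14]{Kro14} D.~S. Krotov, ``On calculation of the interweight distribution of an equitable partition,'' \emph{J. Algebraic Combin.}, vol.~40, 2014; arXiv:1303.0002.

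\bibitem[KT13]{KT13} H.~K. Kim and P.~T. Toan, ``Improved semidefinite programming bound on sizes of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~7337--7345, 2013.

\bibitem[Lau07]{Lau07} M.~Laurent, ``Strengthened semidefinite programming bounds for codes,'' \emph{Math. Program.}, vol.~109, pp.~239--261, 2007.

\bibitem[LS91]{LS91} L.~Lov\'asz and A.~Schrijver, ``Cones of matrices and set-functions and 0--1 optimization,'' \emph{SIAM J. Optim.}, vol.~1, pp.~166--190, 1991.

\bibitem[MEL02]{MEL02} B.~Mounits, T.~Etzion, and S.~Litsyn, ``Improved upper bounds on sizes of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~880--886, 2002.

\bibitem[MS77]{MS77} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem[Sch05]{Sch05} A.~Schrijver, ``New code upper bounds from the Terwilliger algebra and semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2859--2866, 2005.

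\bibitem[SX91]{SX91} P.~Sarnak and X.~Xue, ``Bounds for multiplicities of automorphic representations,'' \emph{Duke Math. J.}, vol.~64, pp.~207--227, 1991.

\bibitem[TLY23]{TLY23} P.-C. Tseng, C.-Y. Lai, and W.-H. Yu, ``Semidefinite programming bounds for binary codes from a split Terwilliger algebra,'' \emph{Des. Codes Cryptogr.}, vol.~91, pp.~3241--3262, 2023. Equation numbers refer to arXiv:2203.06568.

\bibitem[TY26]{TY26} P.-C. Tseng and W.-H. Yu, ``Integer projections and capacity: new upper bounds for binary codes,'' arXiv:2612.18146, 2026.

\end{thebibliography}

\end{document}
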